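# On the Ability of Transformers to Generate Near-Optimal Plans: A Dichotomy in C\*-RASP

Claude

*Autonomous unpublished manuscript*

## Abstract

The C\*-RASP framework identifies planning domains in which transformers can learn to verify plans over growing sets of objects. We use it to study whether they can *generate* plans, token by token and without a scratchpad. Our main result covers every domain, including those with conditional effects. It concerns instances that are reversible and in which objects are related only through a bounded number of hubs, such as rooms or vehicles. For every $\varepsilon>0$, one program solves all these instances within a factor $1+\varepsilon$ of optimal, and it is learnable under the framework's idealized model of training. The hub condition is tight. Every subgraph-closed class of interaction graphs that violates it admits a reversible domain in which any valid program needs $\Omega(n)$ actions on some $n$-object instances that have two-action plans. A linear gap also holds in Blocksworld, even for programs that can follow pointers. Finally, exact optimality is in general unattainable, and reversibility cannot be dropped.

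## 1 Introduction

Transformers are trained on plans in the hope that they will solve larger instances than those they have seen. In some domains this works, and in others performance collapses as objects are added (Fritzsche et al., 2026). Sarrof et al. (2026) developed a theory for this setting. They introduced C\*-RASP, a language whose programs an idealized learner recovers even when both the input length and the vocabulary grow. They showed that it can verify plans in well-formed and delete-free domains, but not in all STRIPS domains, and they left plan generation open.

This paper addresses that question. A generator faces a problem that a verifier does not: it must choose actions whose value depends on the entire instance. It also has an advantage, because it only ever reads plans that it wrote itself. As a result, generation is governed by different properties than verification. One is whether actions can be undone. The other is the number of *hubs*, the objects that must be set aside so that no two of the remaining ones are ever related. In Gripper the rooms and grippers are hubs, however many balls there are.

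| Instances | Boundedly many hubs | No bound on hubs |
|---|---|---|
| Reversible | $1+\varepsilon$ in every domain; ratio $1$ is impossible in some | $\Omega(n)$ in Blocksworld |
| Dead-end-free | Constant if well-formed or delete-free; no one constant serves all domains | $\Omega(n)$ in Blocksworld |
| Solvable | No valid generator in some domain | No valid generator in some domain |

*Table 1. Plan length achievable by C\*-RASP generators, relative to the optimum, on instances with $n$ objects. All negative results hold in well-formed domains, where verification is possible.*

Table 1 gives an overview. The main positive result rests on two ideas. The first is a batching lemma: with reversibility and boundedly many hubs, near-optimal plans can be assembled by repeating finitely many action patterns, chosen by linear inequalities on object counts. The second is that a generator can spend a small fraction of its actions marking which pattern it has used. It can then track the state even in domains where no C\*-RASP verifier exists.

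## 2 Background & Task Definition

### 2.1 Planning

We use the formalism of Sarrof et al. (2026). A *domain* $\mathcal D$ has finitely many predicates and action schemas. Preconditions and conditional effects consist of literals over the schema's arguments, so an action reads and changes only propositions over its own arguments. Let $r\ge1$ bound all arities. An *instance* adds objects, an initial state $I$ and a set $G$ of goal literals. We assume that every object occurs in $I$ or $G$, and write $\mathrm{OPT}$ for the length of a shortest valid plan.

An instance without conditional effects is *well-formed* if every effect of an action applicable in a reachable state changes a truth value. It is *delete-free* if it has no negative effects.

### 2.2 Planning Subclasses & Our Generation Setting

A solvable instance is **dead-end-free** if the goal can be reached from every reachable state. It is **reversible** if $I$ can be reached from every reachable state. Reversible instances are dead-end-free.

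The **interaction graph** joins two distinct objects if they occur together in a goal literal or in a proposition that is true in some reachable state. An instance has **at most $k$ hubs** if this graph has a vertex cover of size at most $k$. Examples are Gripper with at most $k$ rooms and grippers, Ferry with at most $k$ locations, and Logistics with at most $k$ cities, locations and vehicles. The numbers of balls, cars and packages are unbounded.

The *prompt* is $\texttt{BOS}\ I\ @\ G\ @$. Each fact, goal literal or action is written as a name from a finite alphabet $\Sigma$, followed by its arguments from an infinite alphabet $\mathcal C\cong\mathbb N$. Within $I$ and $G$, items are listed once each in any order, and objects have arbitrary names. Hubs are not marked. The model must continue the prompt with a plan followed by $@$, and may emit nothing else.

### 2.3 C\*-RASP

A C\*-RASP[Pos] program, or simply *program*, is a finite sequence of operations evaluated at each position $i$ of a word $w$. Boolean operations are tests for a symbol of $\Sigma$, Boolean combinations, and comparisons of counts. Counts are built by addition, subtraction and conditionals from the constant $1$, prefix counts $\#[j\le i]\,P(j)$, local counts $[P(i-\delta)]$, and *match counts*

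$$\#\Big[j\le i,\ \bigwedge_h w_{j-\delta_h}=w_{i-\gamma_h}+\tau_h\Big]\,P(j).$$

Here $P$ is an earlier Boolean operation, as in the constructions of Sarrof et al. (2026, Appendix B). An equation is false unless both tokens are objects. Programs can test whether $w_{i-\delta}=w_{i-\gamma}$, by subtracting the match counts with offsets $\delta$ and $\delta+1$.

**Definition 2.1 (Generator).** A *generator* is a program with finitely many output clauses, guarded by mutually exclusive Boolean operations. The clause whose guard holds at the last position $i$ does one of the following:

1. It emits a fixed symbol of $\Sigma$.
2. It copies the object $w_{i-\delta}$, for a fixed $\delta$.
3. It emits any object $c$ for which a fixed *signed count* $\sum_h\pm\,\#\{j\le i: P_h(j),\ w_{j-\delta_h}=c\}$ is positive and maximal.

A generator is *valid* on a class of instances if it outputs a valid plan for every prompt and every way of breaking ties. It has *ratio* $\alpha$ if these plans also have length at most $\alpha\cdot\mathrm{OPT}$.

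The first two clauses follow Kraus et al. (2026). The third is greedy decoding from a uniform attention head.

**Proposition 2.2.** *Every generator is implemented by greedy decoding from a Symbolic Limit Transformer. Hence the inference procedure of Sarrof et al. (2026, Theorem 3.2), fitted to its logits at length and vocabulary size $m/2$, reproduces them at size $m$ for all large $m$.*

The proof is in Appendix A. Our lower bounds hold for more liberal models. A **scoring generator** has a count-valued operation $\mathrm{Score}$. After $w$, it emits any token $\sigma$ that maximizes $\mathrm{Score}$ at the end of $w\sigma$. This subsumes Definition 2.1, whose three clauses become a symbol test, a local equality and a signed sum of match counts.

Programs cannot retrieve an object and use it in a further match, although attention heads can. We therefore also consider programs **with lookups**. These have operations with values in $\mathcal C\cup\{\bot\}$, of four kinds:

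- the current object, or $\bot$ if the current token is in $\Sigma$;
- a shift $Y(i-1)$;
- a conditional;
- the value $Y(j)$ at the first $j\le i$ that satisfies a Boolean operation and a possibly empty match, or $\bot$ if there is none.

Matches may compare these values, and $\bot$ matches nothing.

## 3 Theoretical Results

### 3.1 Generation with Boundedly Many Hubs

**Theorem 3.1 (Near-optimal generation).** *Let $\mathcal D$ be any domain and let $k\in\mathbb N$.*

1. ***(Reversible)** For every $\varepsilon>0$, some generator has ratio $1+\varepsilon$ on all reversible instances of $\mathcal D$ with at most $k$ hubs. On the well-formed or delete-free instances among them, this ratio can be achieved without ever revisiting a state.*
2. ***(Dead-end-free)** Some generator has a constant ratio on all dead-end-free instances of $\mathcal D$ with at most $k$ hubs that are well-formed or delete-free.*

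*Proof sketch* (full proof in Appendix B). Relative to the hubs, objects have finitely many types, and the numbers of objects of each type evolve as a Petri net. By Dickson's lemma, boundedly many actions always suffice to reduce the number of unfinished objects. This gives Statement 2.

For Statement 1, take a sequence of ever larger instances. Along a subsequence, the objects that matter split into a bulk with converging proportions and a negligible set of helpers. Take an optimal plan for one large instance, and use reversibility to restore its helpers at negligible cost. The resulting *batch* can be repeated on all much larger instances of the subsequence, at nearly the optimal cost per object. By compactness, finitely many batches suffice, and a linear program chooses among them.

With arbitrary effects, the generator may be unable to infer from its past actions which batch it executed. It therefore inserts a loop whose length identifies the batch, once per many repetitions. The state is then recovered by counting these loops. ∎

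None of the three regimes can be strengthened to match the one above it, and $\varepsilon$ cannot be zero.

**Theorem 3.2 (Sharpness).** *For each of the following requirements, there is a well-formed domain with predicates of arity at most one, and thus no hubs, in which no scoring generator meets it, even with lookups:*

1. ***(Reversible)** ratio $1$ on all reversible instances;*
2. ***(Dead-end-free)** ratio $\alpha$ on all dead-end-free instances, where $\alpha$ is any constant given in advance;*
3. ***(Solvable)** validity on all solvable instances.*

*Proof sketch* (full proof in Appendix C.1). The first action selects one of two ferries. A ferry with $m$ seats and fuel for $f$ trips can carry $n$ passengers exactly when $mf\ge n$. On sorted prompts, a program's first choice is definable in Presburger arithmetic, which cannot make this comparison. ∎

### 3.2 Generation with Unboundedly Many Hubs

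The hub condition is the weakest subgraph-closed condition on interaction graphs under which Theorem 3.1(1) holds. Beyond it, the guarantee jumps from $1+\varepsilon$ to at least linear.

**Theorem 3.3 (Dichotomy).** *Let $\mathcal G$ be a class of graphs closed under isomorphism and subgraphs. Consider the reversible instances whose interaction graph lies in $\mathcal G$.*

1. *If $\mathcal G$ has bounded vertex cover number, then for every domain and every $\varepsilon>0$, some generator has ratio $1+\varepsilon$ on these instances.*
2. *Otherwise, there is a well-formed domain in which every scoring generator valid on these instances outputs $\Omega(n)$ actions on some of them with $n$ objects and $\mathrm{OPT}=2$, for arbitrarily large $n$.*

*Proof sketch* (full proof in Appendix C.2). In the second case, $\mathcal G$ contains all matchings. We connect many switches to one lamp each and ask for one lamp to be lit. A program can do no better than try the switches in turn. ∎

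This example exploits the absence of lookups. The next result does not. It concerns the standard Blocksworld domain with actions *pickup*, *putdown*, *stack* and *unstack*, which is well-formed and reversible.

**Theorem 3.4 (Blocksworld).** *For every scoring generator with lookups that is valid on Blocksworld, there are constants $h,c>0$ with the following property. For arbitrarily large $n$, it outputs at least $cn$ actions on some instance with $n$ blocks and $\mathrm{OPT}\le2h$.*

*Proof sketch* (full proof in Appendix C.3). Take many towers of height $h$ and ask for one bottom block to be cleared. A fixed program follows only boundedly many links. For large $h$, it cannot connect the requested block to the top of its tower without taking towers apart. ∎

## 4 Discussion

### 4.1 Implications

Neither verification nor near-optimal generation implies the other. Blocksworld can be verified in C\*-RASP, but every valid generator is off by a linear factor. Conversely, the FlipFlop domain of Sarrof et al. (2026) cannot be verified, yet it is reversible and has no hubs. In the setting of Theorem 3.1(1), the form of the effects makes no difference to the achievable ratio.

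The results also bear on the choice of training data. In the domain of Theorem 3.2(1), no program imitates any optimal planner, although some program stays within one percent of optimal. Allowing slightly longer plans can thus move the training target into the class for which generalization is guaranteed.

### 4.2 Related Work

We build on C-RASP (Yang & Chiang, 2024), its connection to length generalization (Huang et al., 2025), and above all Sarrof et al. (2026), whose counting of effects we reuse in Lemma B.5. Yang et al. (2026) characterize the regular languages in C-RASP, which concerns recognition over a fixed alphabet.

The closest result on generation is due to Kraus et al. (2026). They simulate Turing machines in C\*-RASP, using annotated inputs and a chain of thought that logs changes of value. Our loops serve a purpose similar to their logs. However, every token we emit belongs to a legal action and counts towards the cost of the plan. Empirically, Futuhi and Sturtevant (2026) study planning with an external memory, and Bohnet et al. (2026) test large language models on tall Blocksworld towers. Our lower bounds do not cover models with extra memory or reasoning tokens. Our tower instances resemble the path-star task of Bachmann and Nagarajan (2024), and their analysis is a locality argument in the style of finite model theory.

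Counting objects by type is standard in verification (German & Sistla, 1992) and generalized planning (Srivastava et al., 2011). Hoffmann (2005) classifies domains by their dead ends and by the distance to an improving state. Ståhlberg et al. (2022) observe that optimality can conflict with generality in learned policies.

For Petri nets, mutual reachability is semilinear (Eilenberg & Schützenberger, 1969; Leroux, 2022), and reversible nets are flat (Leroux & Sutre, 2005). Mutually reachable vectors are joined by runs of length linear in their difference (Leroux, 2019), which determines distances up to a constant factor. Lemma B.2 obtains the factor $1+\varepsilon$ for distances to the goal. Repeating a cycle derived from a fluid relaxation is familiar from scheduling (Bertsimas & Gamarnik, 1999), and our marked batches are in the spirit of comma-free codes (Golomb et al., 1958).

### 4.3 Limitations & Future Work

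We report no experiments. The positive results inherit the idealized learner of Sarrof et al. (2026), and they assume greedy decoding with margins that shrink with length. The batching lemma is proved by compactness and gives no bound on program size. The negative results concern programs, not all Symbolic Limit Transformers. The dichotomy is a worst case over domains, so particular domains with many hubs may still have good generators. We do not know whether Theorem 3.1(2) extends to arbitrary effects, or where the exact boundary lies for programs with lookups.

## 5 Conclusion

Within C\*-RASP, near-optimal plans can be generated without a scratchpad in every domain, provided that instances are reversible and have boundedly many hubs. Dropping either condition breaks this guarantee, even in domains whose plans are easy to verify.

## A From Generators to Transformers

*Proof of Proposition 2.2.* Sarrof et al. (2026, Appendix C) show that every program is simulated by a Symbolic Limit Transformer that stores each Boolean operation in a $0/1$ coordinate. In their model, attention logits are multiplied by $\log|w|$, and their exponentials are rounded to fixed precision.

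Add a block of coordinates in which objects have orthonormal embeddings and all other tokens are zero. Add finitely many empty copies of this block. For a Boolean operation $P$ and an offset $\delta$, a *gate* is a head with logits

$$K\big([j=i-\delta]+2(1-P(i))[w_j=\texttt{BOS}]-2+P(i)\big).$$

We may assume that $P(i)$ is false for $i\le\delta$. Exactly one logit is nonnegative: the one at $i-\delta$ if $P(i)$ holds, and the one at $\texttt{BOS}$ otherwise. All others are at most $-K$, so their exponentials round to zero for a large constant $K$. A gate therefore copies a block from position $i-\delta$ if $P(i)$ holds, and writes zero otherwise.

For a clause of the first kind, the guard serves as the logit of its symbol. A clause of the second kind is one gate. For the third kind, apply a gate for each $(P_h,\delta_h)$, average the signed sum by uniform attention, and gate the result by the guard. Coordinate $c$ then holds the signed count divided by $i$. The unembedding adds up these blocks, so the maximal logits are exactly the permitted outputs.

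The new interactions between objects are multiples of $[c=c']$, and those between positions are multiples of $[j=i-\delta]$. They are local and translation invariant, and all new operators are bounded. The result is thus a Symbolic Limit Transformer. ∎

## B Proofs about Generation with Boundedly Many Hubs

### B.1 Counting Objects by Type

Fix $\mathcal D$ and a bound $\kappa$, which the proof of Lemma B.4 determines from $\mathcal D$ and $k$ alone. Suppose that an instance comes with a numbered vertex cover of at most $\kappa$ objects. In this appendix we call these objects hubs, and the others *ordinary*.

The *shape* of a fact or goal literal replaces each hub by its number and the ordinary object, if there is one, by a placeholder. It also records whether the item is a fact or a goal literal. The *type* of an ordinary object in a state is the set of shapes of the true facts and goal literals that contain it. The hubs together count as one further object, the *core*. Its type consists of the number of hubs and the shapes of all remaining true facts and goal literals.

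There is a finite set $T$ of types. The *census* $x\in\mathbb N^T$ of a reachable state counts the objects of each type. A type is *unfinished* if it violates one of its goal literals. Let $u(x)$ be the sum of the entries of $x$ at unfinished types. This function is linear, and it vanishes exactly at goal states.

A *step* is a schema whose arguments are hub numbers or variables, together with a type for the core and for each variable. Distinct variables stand for distinct ordinary objects, and propositions containing two variables are taken to be false. We require that the action is applicable and leaves those propositions false.

A step replaces at most $r+1$ types by equally many types. The finitely many steps thus form a Petri net on $\mathbb N^T$. A *run* $v$ is a sequence of steps. It has a length $|v|$, an effect $\Delta_v\in\mathbb Z^T$, and a least vector $\mathrm{pre}(v)$ from which it is executable. The runs executable from the census of a state are exactly the images of the action sequences executable from that state. Let $d(x)$ be the length of a shortest run from $x$ to a vector with $u=0$. The initial census $x_0$ has $d(x_0)=\mathrm{OPT}$.

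A *macro* $m$ is a nonempty sequence of actions over hub numbers and variables, with initial types for the core and each variable, that is executable by steps. Unlike a run, it specifies which objects are reused, and so it determines the final type of each variable. It is applicable at $x$ exactly when $x\ge\mathrm{pre}(m)$, where $\mathrm{pre}(m)$ counts its initial types. It is *idle* if it restores the type of the core and of each variable, and therefore restores the state.

We call a census dead-end-free or reversible if it comes from an instance of that kind. Both properties are preserved by runs.

**Lemma B.1.** *There is a constant $H\ge1$ with the following properties.*

*(a) From every dead-end-free census $x$ with $u(x)>0$, some run of length at most $H$ lowers $u$. Hence $u(x)/(r+1)\le d(x)\le H\,u(x)$.*

*(b) At a reversible census, every executable step begins an applicable idle macro of length at most $H$.*

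*Proof.* Let $\mathcal M$ be any set of macros. By Dickson's lemma, the set $\{\mathrm{pre}(m):m\in\mathcal M\}$ has finitely many minimal elements. So whenever some macro of $\mathcal M$ is applicable, one from a fixed finite subset is applicable. For (a), apply this to the macros that lower $u$. The lower bound on $d$ holds because a step changes $u$ by at most $r+1$. For (b), apply it, for each step, to the idle macros that begin with that step. ∎

### B.2 The Batching Lemma

We use the following known fact. In any Petri net, the pairs of mutually reachable vectors form a finite union of *linear sets*, that is, sets $c+\mathbb Ng_1+\dots+\mathbb Ng_l$ with nonnegative integer vectors $c,g_i$. This holds because mutual reachability is a congruence on $\mathbb N^T$ (Eilenberg & Schützenberger, 1969; see also Leroux, 2022).

A *batch* is a run $v$ with $u(\Delta_v)<0$. For real $t\ge0$, call the pair $(v,t)$ *feasible* at $x$ if

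$$x\ge\mathrm{pre}(v)\qquad\text{and}\qquad x+t\Delta_v\ge\mathrm{pre}(v).$$

By convexity, $v$ can then be repeated $\lceil t\rceil$ times. The *cost* of the pair is $t|v|+3H\,u(x+t\Delta_v)$.

**Lemma B.2 (Batching).** *For every $\varepsilon\in(0,1]$ there is an $L\ge1$ such that every reversible census $x$ with $d(x)>L$ has a feasible pair $(v,t)$ with $|v|\le L$ and cost at most $(1+\varepsilon)d(x)$.*

*Proof.* Suppose not. Let $x_n$ be a counterexample for $L=n$, and put $d_n=d(x_n)>n$.

*Removing irrelevant objects.* Take a shortest run from $x_n$ to the goal, and then undo its steps in reverse order using Lemma B.1(b). This gives a cycle of length at most $Hd_n$. Let $y_n\le x_n$ be the least vector from which the cycle is executable, so that $\|y_n\|_1=O(d_n)$. The shortest run takes $y_n$ to a vector $y'_n$, and these two vectors are mutually reachable. Since $u(x_n-y_n+y_n')=0$, we have $u(y'_n)=0$ and $u(y_n)=u(x_n)$.

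*Bulk and helpers.* Pass to a subsequence that lies in one linear set of mutually reachable pairs:

$$(y_n,y_n')=(c,c')+\sum_i\nu_{n,i}\,(g_i,g_i').$$

We may take the periods to be nonzero, so $\nu_{n,i}=O(d_n)$. Pass to a further subsequence on which each $\nu_{n,i}$ is nondecreasing and $\nu_{n,i}/d_n$ converges to some $\lambda_i\ge0$. Define

$$(a_n,a_n')=\sum_{i:\lambda_i>0}\nu_{n,i}\,(g_i,g_i'),\qquad (b_n,b_n')=(y_n,y_n')-(a_n,a_n').$$

Then $b_n$ is nondecreasing, $\|b_n\|_1=o(d_n)$ and $u(a_n')=0$. By Lemma B.1(a), $0<u(a_n)\le(r+1)d_n$ for large $n$.

*Restoring the helpers.* The pairs $(c,c')$ and $(c+g_i,c'+g_i')$ belong to the linear set. So there are fixed runs

$$c'+g_i'\ \to\ c+g_i\ \to\ c'+g_i\qquad\text{and}\qquad c'\to c.$$

Apply the first of these $\nu_{n,i}$ times for each $i$ with $\lambda_i=0$, and then the second once. This takes $b'_n$ to $b_n$ in $o(d_n)$ steps. Appending it to the shortest run gives a run

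$$v_n:\ b_n+a_n\ \to\ b_n+a_n'\qquad\text{of length }(1+o(1))\,d_n.$$

*Repeating one run.* Let $\delta=\varepsilon/(12H(r+1))$. Fix $m$ so large that $v_m$ is a batch, $|v_m|\le(1+\delta)d_m$, and $|\nu_{m,i}/d_m-\lambda_i|\le\delta\lambda_i$ whenever $\lambda_i>0$. Put $v=v_m$ and $t=(1-\delta)d_n/d_m$. For $\lambda_i>0$ we have

$$(1-\delta)^2\lambda_id_n\le t\,\nu_{m,i}\le(1-\delta^2)\lambda_id_n .$$

For all large $n$, this implies $(t+1)a_m\le a_n$ and $t\,a_m\ge(1-2\delta)a_n$.

By the first inequality, both $x_n$ and $x_n+t\Delta_v$ are at least $b_m+a_m\ge\mathrm{pre}(v)$. So $(v,t)$ is feasible at $x_n$. By the second,

$$u(x_n+t\Delta_v)=u(b_n)+u(a_n)-t\,u(a_m)\le\big(2\delta(r+1)+o(1)\big)d_n.$$

Also $t|v|\le d_n$. The cost is therefore at most $(1+\varepsilon/2+o(1))d_n$. For large $n\ge|v|$, this contradicts the choice of $x_n$. ∎

Fix $\varepsilon\in(0,1]$ and the corresponding $L$. From now on, batches have length at most $L$. Let $\Phi(x)$ be the least cost of a feasible pair at $x$, or $\infty$ if there is none. The minimum is attained, because $u(\Delta_v)<0$ bounds $t$.

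**Lemma B.3.** *Let $x$ be a reversible census and $N\ge1$ an integer.*

*(a) $d(x)\le\Phi(x)+L$.*

*(b) If $u(x)>3N(r+1)L$, then $\Phi(x)\le(1+\varepsilon)d(x)$. Moreover, every batch $v$ that attains $\Phi(x)$ can be repeated $N$ times, and $\Phi(x+N\Delta_v)\le\Phi(x)-N|v|$.*

*Proof.* For (a), take a minimizing pair, repeat $v$ exactly $\lceil t\rceil$ times, and finish using Lemma B.1(a).

For (b), we have $d(x)>L$, so $\Phi(x)\le(1+\varepsilon)d(x)\le2H\,u(x)$. A pair with $t<N$ costs at least $3H(u(x)-N(r+1)L)>2H\,u(x)$. Every minimizing pair thus has $t\ge N$, and then $(v,t-N)$ is feasible at $x+N\Delta_v$. ∎

### B.3 From Rules to Generators

A *rule* $\mu$ assigns to each census one of finitely many macros, by Boolean combinations of linear inequalities. By quantifier elimination, any choice definable in linear real arithmetic is a rule. An *execution* repeatedly applies $\mu(x)$ at the current census $x$ until $u(x)=0$. It may bind the variables to any distinct ordinary objects of the required types.

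A rule is *legible* if there are Boolean operations $\mathrm{End}_m$ that, on every execution, hold exactly at the last tokens of the applications of $m$. These operations may use the initial census, and the hub number or initial type of each object token in the plan.

**Lemma B.4.** *For each $\mathcal D$ and $k$ there is a $\kappa$ for which the following holds. Consider a class of instances with at most $k$ hubs. Suppose that, for every numbered cover of size at most $\kappa$, the rule $\mu$ always selects an applicable macro, terminates, and is legible. Then some generator outputs only executions of $\mu$ on this class.*

*Proof.* **Step 1: reading the prompt.** Scan the facts and goal literals in order. Whenever an item contains two distinct objects that are not yet hubs, *promote* all its objects to hubs, numbering them in order. Different promotions contain disjoint edges of the interaction graph, so there are at most $k$ promotions. Each is the first item with two distinct objects that match no object of the earlier promotions. Thus $k$ successive groups of operations mark them all, and a match identifies any later token as a promoted hub.

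Every other item contains at most one object $c$ that is not a hub when the item is read. The shape of the item can change later only if $c$ itself is promoted. For each shape, a match count tells whether $c$ has already occurred in an item of that shape. So we know whether $c$ is new, and we know its *provisional type* before and after the item. At a promotion, we likewise know the provisional types of the promoted objects.

Record each change as an event of the form "the object $\delta$ tokens back enters (or leaves) type $\tau$". Entries minus exits telescope. At the end of the prompt, the indicator that $c$ has provisional type $\tau$ is therefore a signed count, and the number of such objects is a signed sum of prefix counts.

**Step 2: completing the cover.** Call an unpromoted object *rare* if fewer than $2k+2$ objects have its final provisional type. Take the promoted and rare objects as hubs. Their number is at most a constant $\kappa$ that depends only on $\mathcal D$ and $k$.

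These objects cover the interaction graph. Indeed, a permutation that fixes the promoted objects and preserves provisional types preserves $I$ and $G$, and hence the graph. An edge between two remaining objects would then yield $k+1$ disjoint edges, which is impossible.

Assign hub numbers to the rare objects type by type, leaving the order within a type open. Every order gives the same initial census, which we compute as follows. Ordinary objects keep their provisional types. The type of the core is determined by the items that contained only hubs when read, the provisional types of objects at their promotion, and the numbers of rare objects of each type. Finitely many threshold tests reveal all of these. The initial type of an object token in the plan is obtained by evaluating the signed counts of Step 1 with matches.

**Step 3: following the rule.** Suppose for now that operations $\mathrm{Bind}_l$ mark the first occurrence in the plan of each rare hub $l$. A match then gives the hub number of every plan token, so the operations $\mathrm{End}_m$ are available.

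Call a position a *boundary* if it ends the prompt or satisfies some $\mathrm{End}_m$. At a boundary, the census is

$$x=x_0+\sum_m\Delta_m\cdot\#[j\le i]\,\mathrm{End}_m(j).$$

If $u(x)=0$, we emit $@$. Otherwise we evaluate $\mu(x)$ by comparisons. Macros have bounded length, so local counts tell each position where the last boundary was and which macro was chosen there. Each position thus knows the next symbol of the macro, and emits it as follows.

- An action name is emitted by clause 1.
- A variable that has already occurred in this macro is copied by clause 2.
- A new variable of type $\tau$ is emitted by clause 3. Let an object leave its type when it is first bound in a macro, and enter its final type at $\mathrm{End}_m$. Add these events to the signed count for the ordinary objects of initial type $\tau$. The result is $1$ for ordinary objects of type $\tau$ not yet bound in this macro, and $0$ for all other objects. Such an object exists because the macro is applicable.
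- A promoted hub, or a rare hub already mentioned in the plan, is emitted by clause 3 from its marked position.
- A rare hub not yet mentioned is emitted by clause 3, using the indicator of its provisional type minus the $\mathrm{Bind}$ events. This choice fixes part of the order left open in Step 2.

Operations depend only on the prefix read so far. By induction, every output prefix is therefore a prefix of an execution, for some order of the rare hubs.

**Step 4: defining $\mathrm{Bind}$.** It remains to remove a circularity. From any candidate for $\mathrm{Bind}$, Step 3 computes which symbol is due next. This yields new marks at the positions where each rare hub is first due. If the candidate is correct before position $j$, the new marks are correct up to and including $j$.

Let version $0$ mark nothing. Let version $e+1$ keep the first $e+1$ new marks computed from version $e$. By induction, version $e$ is correct before the $(e+1)$-th true binding, and everywhere if there is none. There are at most $\kappa$ bindings, so version $\kappa$ is always correct. The whole construction is a finite program. ∎

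### B.4 Well-Formed and Delete-Free Instances

**Lemma B.5.** *Consider a class of well-formed or delete-free instances with at most $k$ hubs. Let $V$ be definable in linear real arithmetic, and finite and nonnegative on the censuses of the class. Suppose there is a constant $H'$ such that every such census $x$ with $u(x)>0$ has a nonempty executable run $v$ with*

$$|v|\le H'\qquad\text{and}\qquad|v|+V(x+\Delta_v)\le V(x).$$

*Then some generator outputs valid plans of length at most $V(x_0)$ that never revisit a state.*

*Proof.* Put $\Psi(x)=0$ if $u(x)=0$. Otherwise let $\Psi(x)$ be the minimum of $|v|+V(x+\Delta_v)$ over nonempty executable runs of length at most $H'$. Then $\Psi\le V$.

Let $\mu(x)$ be the first step of a minimizing run. This step lowers $\Psi$ by at least one. That is immediate if it reaches the goal. If the rest of the run is nonempty, the rest is a candidate at the next census. If the rest is empty, use $\Psi\le V$.

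It remains to show that single steps are legible. As observed by Sarrof et al. (2026), a proposition in such an instance is true exactly when its initial value, plus the number of actions adding it, minus the number deleting it, is at least one. The shapes that an action adds and deletes are determined by its name, its hub arguments and the equalities among its arguments. Match counts thus give the type of each ordinary argument before the action, and prefix counts give the type of the core. This identifies the step, and Lemma B.4 applies. ∎

*Proof of Theorem 3.1(2).* Apply Lemma B.5 with $V=Hu$. By Lemma B.1(a), the ratio is at most $H(r+1)$. ∎

*Proof of the second sentence of Theorem 3.1(1).* Let $U=3(r+1)L/\varepsilon$. Put $V(x)=d(x)$ if $u(x)\le U$, and $V(x)=\Phi(x)+L$ otherwise. In the first case $d(x)\le HU$, so its value is determined by testing finitely many runs. Thus $V$ is definable, and $V\le\Phi+L$ by Lemma B.3(a).

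The hypothesis of Lemma B.5 holds. If $u(x)\le U$, use a shortest run to the goal. Otherwise use Lemma B.3(b) with $N=1$. If $u(x_0)\le U$, the plan is optimal. Otherwise $L\le\varepsilon\,\mathrm{OPT}$, and the plan has length at most $(1+2\varepsilon)\mathrm{OPT}$. Rescale $\varepsilon$. ∎

### B.5 Arbitrary Effects

*Proof of the first sentence of Theorem 3.1(1).* **The macros.** Let $p=H!$ and $s=rp+2$. By Lemma B.1(b), an idle macro of length exactly $p$ is applicable at every reversible census that has an executable step.

Number the pairs $(v,z)$ of a batch and an idle macro of length $p$ by $j=1,\dots,J$. Choose integers $R$, $N$ and $U$, in this order, such that

$$Rp>2sL+2p,\qquad N\ge\max\{2s,\ JRp/\varepsilon\},\qquad U\ge3N(r+1)L/\varepsilon.$$

For the $j$-th pair, let $q_j$ be the least vector with $q_j\ge\mathrm{pre}(v^N)$ and $q_j+(N-s)\Delta_v\ge\mathrm{pre}(z)$. Discard the pair unless $q_j$ lies below some census. Otherwise fix one way of executing

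$$v^{\,N-s}\ z^{\,jR}\ v^{\,s}$$

on a set of objects counted by $q_j$, with all copies of $z$ using the same objects. This defines a macro $m_j$, which is applicable whenever $x\ge q_j$. Call its factor $z^{jR}$ the *marker*.

**The rule.** If $u(x)>U$, choose the first $j$ such that its batch attains $\Phi(x)$ and $x\ge q_j$. Such a $j$ exists by Lemmas B.3(b) and B.1(b). If $0<u(x)\le U$, choose a shortest macro that reaches the goal. This *final macro* has length at most $HU$, so finitely many macros suffice.

**Plan length.** If $u(x_0)\le U$, the plan is optimal. Otherwise, each $m_j$ lowers $\Phi$ by at least $N|v|$ and has length at most $(1+\varepsilon)N|v|$. The final macro, applied at $x$, has length at most $\Phi(x)+L$. The total length is therefore at most

$$(1+\varepsilon)\Phi(x_0)+L\le\big((1+\varepsilon)^2+\varepsilon\big)\mathrm{OPT}\le(1+4\varepsilon)\mathrm{OPT}.$$

**Legibility.** Consider the part of an execution before the final macro, as a sequence of ground actions. Call a factor a *stretch* if it has period $p$. A stretch mentions at most $rp$ objects, so $u$ changes by at most $rp+1$ across any part of it. Every copy of a batch lowers $u$. Hence no stretch contains $s$ consecutive copies of batches.

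Two stretches that overlap in at least $p$ actions form one stretch. So the marker of an application of $m_j$ lies in a unique maximal stretch. The marker has at least $s$ copies of $v$ on each side, so this stretch contains neither the first nor the last action of the macro. Its location in the macro and its length $\ell_j$ therefore depend only on $j$, and

$$jRp\le\ell_j\le jRp+2sL.$$

By the choice of $R$, the numbers $\ell_j$ are distinct. Any other maximal stretch overlaps each marker in fewer than $p$ actions. Its length is thus less than $(s+1)L+2p<Rp$.

Let $\mathrm{Raw}_j(i)$ state that the actions ending at $i$ have the names and the pattern of equal arguments of $m_j$. This is a local test, and it holds at the end of every application of $m_j$. Conversely, any occurrence of the pattern contains a maximal stretch of length $\ell_j$ at the prescribed location. That stretch belongs to a true application of $m_j$, which must then coincide with the occurrence. So $\mathrm{Raw}_j$ is correct until the final macro starts.

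Compute the census from the operations $\mathrm{Raw}_j$, and mark the first boundary at which $u\le U$. Let $\mathrm{End}_{m_j}$ equal $\mathrm{Raw}_j$ up to and including that boundary, and be false afterwards. The census at that boundary determines the final macro, which ends a known number of tokens later. The rule is therefore legible. Apply Lemma B.4 and rescale $\varepsilon$. ∎

## C Proofs of the Lower Bounds

In the domains defined below, the negation of every effect is implicitly a precondition, so the domains are well-formed. The *inverse* of an action requires its effects and its unaffected preconditions, and negates its effects. Adding all inverses preserves well-formedness and makes every solvable instance reversible.

### C.1 Proof of Theorem 3.2

**The domain.** For each ferry $i\in\{1,2\}$, take the following schemas.

| Action | Further preconditions | Effects |
|---|---|---|
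| $\mathrm{choose}_i$ | none | $\neg\mathrm{start},\ \mathrm{use}_i$ |
| $\mathrm{board}_i(x,s)$ | $\mathrm{use}_i,\ \neg\mathrm{across},\ \mathrm{seat}_i(s)$ | $\neg\mathrm{waiting}(x),\ \mathrm{aboard}(x),\ \mathrm{taken}(s)$ |
| $\mathrm{leave}_i(x,s)$ | $\mathrm{use}_i,\ \mathrm{across},\ \mathrm{seat}_i(s)$ | $\neg\mathrm{aboard}(x),\ \mathrm{arrived}(x),\ \neg\mathrm{taken}(s)$ |
| $\mathrm{cross}_i(y)$ | $\mathrm{use}_i,\ \mathrm{fuel}_i(y)$ | $\mathrm{across},\ \mathrm{spent}(y)$ |
| $\mathrm{return}_i(y)$ | $\mathrm{use}_i,\ \mathrm{fuel}_i(y)$ | $\neg\mathrm{across},\ \mathrm{spent}(y)$ |
| $\mathrm{dump}_i(y)$ | $\neg\mathrm{start},\ \mathrm{fuel}_i(y)$ | $\mathrm{spent}(y)$ |

Initially $\mathrm{start}$ holds, $n$ passengers are waiting, and ferry $i$ has $m_i$ seats and $2f_i$ units of fuel. The goal requires $\neg\mathrm{start}$, that all passengers have arrived, and that all fuel is spent.

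Every plan begins with some $\mathrm{choose}_i$. Afterwards there are at most $f_i$ crossings, each delivering at most $m_i$ passengers. The goal thus remains reachable exactly when $m_if_i\ge n$. Every action raises the quantity

$$\eta=[\neg\mathrm{start}]+\#\mathrm{aboard}+2\,\#\mathrm{arrived}+\#\mathrm{spent}$$

by one, so every valid plan has length $\ell=1+2n+2f_1+2f_2$.

**The first choice is Presburger-definable.** Take $m_1=f_1$. Name the objects consecutively, kind by kind. Sort each part of the prompt by predicate and then by name. The token at position $j$ is then definable in Presburger arithmetic from $j$ and the parameters $(m_2,m_1,f_2,n)$.

Presburger arithmetic is closed under counting: if $\varphi(j,\bar y)$ is a formula, then "exactly $z$ numbers $j$ satisfy $\varphi(j,\bar y)$" is equivalent to a formula (Schweikardt, 2005). By induction, every operation of a program is Presburger-definable on the prompt followed by a fixed symbol. This includes lookups. Hence the set $Z$ of parameters at which $\mathrm{choose}_1$ scores at least as high as $\mathrm{choose}_2$ is definable. By quantifier elimination, $Z$ is a Boolean combination of linear inequalities and congruences.

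Let $t$ be a large multiple of all the moduli, and consider the two points

$$(m_2,m_1,f_2,n)=(t,t^3,t^4,t^6)\qquad\text{and}\qquad(m_2,m_1,f_2,n)=(t,t^2,t^4,t^5).$$

They satisfy the same congruences. At both points, a nonconstant affine form has the sign of its last nonzero coefficient. So both lie in $Z$ or both lie outside it.

At the first point, ferry 1 has capacity $n$ and ferry 2 has capacity $n/t$. At the second point, the capacities are exchanged. On one of the two instances, the generator can therefore emit either an illegal first token or the choice of the ferry with capacity $n/t$.

**Statement 3.** After that choice, the goal is unreachable.

**Statement 1.** Add all inverses. Each inverse lowers $\eta$ by one, and goal states have $\eta\ge\ell$. So optimal plans still have length $\ell$, and they contain no inverse. None of them begins with the wrong choice.

**Statement 2.** Instead of inverses, add a chain of $K$ actions by which a waiting or aboard passenger swims across, once $\mathrm{start}$ is false. The instances are now dead-end-free, and $\mathrm{OPT}\le\ell=(2+o(1))n$ as $t\to\infty$. After the wrong choice, at least $n-n/t$ passengers must swim, which takes at least $(1-o(1))Kn$ actions. Take $K>2\alpha$. ∎

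### C.2 Proof of Theorem 3.3

Statement 1 follows from Theorem 3.1(1). For Statement 2, recall that the endpoints of a maximal matching form a vertex cover. So $\mathcal G$ contains every matching, with any number of isolated vertices.

**The instances.** The action $\mathrm{press}(x)$ requires $\mathrm{switch}(x)$ and adds $\mathrm{on}(x)$. The action $\mathrm{light}(x,y)$ requires $\mathrm{link}(x,y)$ and $\mathrm{on}(x)$, and adds $\mathrm{lit}(y)$. We also include both inverses.

Fix a valid scoring generator, and let $R$ exceed all its offsets. Space the object names so widely that no equation with $\tau\ne0$ holds between them. List the facts $\mathrm{switch}(x_t)$ and $\mathrm{link}(x_t,y_t)$ for $t=1,\dots,N$, and let $e_t$ be the position of $y_t$.

The goal $G_t$ lists $\mathrm{lit}(y_t)$, with $R$ literals $\neg\mathrm{lit}(o)$ on each side of it. Here the $o$ are fresh objects, the same for all $t$. Let $g$ be the position of $y_t$ in the goal. Each instance has $2N+2R$ objects and $\mathrm{OPT}=2$.

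Values inside $I$ do not depend on the goal. By the pigeonhole principle, there is a set $S$ of $\Omega(N)$ indices for which the positions $e_t,\dots,e_t+R$ lie in $I$ and carry the same sequence of Boolean values.

**Indistinguishability.** Let $t,t'\in S$. Continue both prompts by the same word over $\Sigma$ and the objects other than $y_t,y_{t'}$. We claim that all operations agree on the two words. By induction on operations, only match counts need attention.

The only equations whose truth can differ compare position $g$ with $e_t$ or $e_{t'}$. Since $g$ lies more than $R$ positions after both, it must be on the side of the querying position $i$. Every other object that $i$ can compare is fresh and does not occur in $I$. A match containing such an equation therefore succeeds in the first word exactly when all its equations compare $g$ with $e_t$ and have $\tau=0$. The same holds in the second word with $e_{t'}$.

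So $i$ matches $e_t+\delta$ in this way in the first word exactly when it matches $e_{t'}+\delta$ in the second. These positions have the same Boolean values, and the claim follows.

**The adversary.** We build one output that is possible for all $t\in S$. Whenever $x_t$ is emitted, we delete $t$ from $S$.

In a valid plan, the next token is a symbol of $\Sigma$, a switch, or a lamp whose switch has already been emitted. By the claim, each of these tokens has the same score for all $t\in S$. By validity, all maximizers are among them. The set of maximizers is therefore the same for all $t\in S$, and we emit one of them.

Each token deletes at most one index. The plan cannot end while $S$ is nonempty, since a remaining index has an unpressed switch. So for some $t$, the output has $\Omega(N)$ tokens, and hence $\Omega(N)$ actions. ∎

### C.3 Proof of Theorem 3.4

Fix a valid scoring generator with lookups, and space the names as in Appendix C.2. Using shifts, we may assume that every match equates a tuple of object-valued operations at $j$ with a *query* tuple at $i$. Let $q$ be the number of operations.

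Take $N$ towers of height $h$, and let $z_t$ be the bottom block of tower $t$. After *handempty*, list the initial state in rows: all *ontable* facts, then the *on* facts level by level, then all *clear* facts. Let $W$ be the prompt before the first $@$. The goal $G_t$ is $\mathrm{clear}(z_t)$, so $\mathrm{OPT}\le2h$.

Form a graph on the positions of $W$ and the blocks. Join consecutive positions, and join each block to its two occurrences. All degrees are at most three. Every top block has distance at least $h-1$ from every bottom block. Distances below refer to this graph.

**Step 1: object values are local.** There are a radius $\rho\ge1$ and a set $A$ of blocks, called *anchors*, such that every object value at a position $i$ of $W$ is an anchor or lies within $\rho$ of $i$. Both $\rho$ and $|A|$ are bounded in terms of the program alone.

We prove this by induction on operations. Current objects, shifts and conditionals are immediate. Consider a lookup at $i$ that selects $j$. If its query contains a non-anchor, that block is within $\rho$ of both $i$ and $j$. The result is then an anchor or within $3\rho$ of $i$. Otherwise the query is one of boundedly many tuples of anchors. Each such tuple determines its first match in $W$, and we add the resulting values to $A$.

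**Step 2: many towers look alike.** Put $D=2\rho(q+1)$ and $h=5D+2$. Let $F$ contain the anchors and the last position of $W$. For each lookup and each tuple of anchors, let it also contain the first matching position in $W$, if there is one. The size of $F$ is bounded.

The *profile* of tower $t$ is the ball of radius $D$ around $z_t$, together with:

- its centre and the order of its positions;
- the Boolean values at those positions;
- the object values at all positions within $D-\rho$ of the centre.

These object values are $\bot$, anchors, or members of the ball. So there are boundedly many profiles, up to isomorphisms that fix the anchors. Choose a set $S$ of $\Omega(N)$ towers that have the same profile and whose bottom blocks are farther than $5D$ from $F$.

**Step 3: indistinguishability.** Let $t,t'\in S$, and let $\varphi$ be an isomorphism between their profiles. Continue both prompts by the same word, all of whose objects are blocks farther than $5D$ from $z_t$ and $z_{t'}$. Values on $W$ agree in the two words.

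We show by induction on $e$ that, at positions after $W$, the $e$-th operation agrees in the two words if it is Boolean or count-valued. If it is object-valued, one of the following holds:

- both values are $\bot$;
- the values are *near*: they are $o$ and $\varphi(o)$, with $o$ within $2\rho e$ of $z_t$;
- the values are *far*: they are the same block, farther than $5D-2\rho e$ from both $z_t$ and $z_{t'}$.

Current objects satisfy this by assumption. A shift out of $W$ gives $\bot$ or a far value, because the last position of $W$ is in $F$. All other operations except matches and lookups are immediate.

A near value never equals a far value, and $\varphi$ is injective. Matches between two positions after $W$ therefore agree in the two words. It remains to consider matches into $W$, for a query without $\bot$.

Suppose that the query has no near entry. Then it is the same in both words and has the same matches in $W$. The first match, if there is one, lies in $F$ or within $\rho$ of a far entry. So a value retrieved from it is $\bot$ or far.

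Suppose that the query has a near entry. Then every match in $W$ is within $\rho$ of that entry, and so within $D-\rho$ of the centre. If a match exists, all far entries of the query are anchors. Hence $\varphi$ is an order-preserving bijection between the matches in the two words. The counts agree, and the retrieved values are both $\bot$, the same anchor, or near.

In either case, a lookup with no match in $W$ selects the same later position in both words, or returns $\bot$ in both. This completes the induction.

**Step 4: the adversary.** We again build one output that is possible for all $t\in S$. When a block is emitted, delete from $S$ every $t$ such that $z_t$ is within $5D$ of some block of the same initial tower. This deletes at most $h\cdot3^{5D+1}$ indices, including that of the tower itself.

In a valid plan, the next token is a symbol of $\Sigma$, an initial top block, or a block whose initial tower has already been mentioned in the plan. All these blocks are farther than $5D$ from every $z_t$ with $t\in S$. By Step 3, each such token has the same score for all $t\in S$. By validity, all maximizers are among these tokens, so the maximizers coincide and we emit one of them.

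The plan cannot end while $S$ is nonempty, because the towers in $S$ are untouched. Each token deletes boundedly many indices. So for some $t$, the output has $\Omega(N)$ actions. The instance has $n=hN$ blocks, and $h$ depends only on the generator. ∎
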